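# Mass and Gauss–Newton Systems of Shallow ReLU Networks on Convex Polygons Can Be Solved at the Cost of Nested Dissection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In one dimension, a block Newton iteration for a shallow ReLU network with $n$ neurons costs $O(n)$ operations, because its dense matrices can be inverted through sparse ones. This paper gives a two-dimensional solver for arbitrarily placed neurons. On a fixed convex polygon, and for positive polynomial coefficients, it covers the mass and Gauss–Newton matrices of least-squares approximation, and the diffusion–reaction matrix without boundary penalty. A deterministic setup takes $\tilde O(n^{3/2})$ operations in exact arithmetic, after which each system is solved in $\tilde O(n)$ operations. The accuracy and the separation of the neurons enter only through logarithms. The bounds hold for every fixed power of ReLU and are uniform in the diffusion parameter. On the L-shaped domain, the same bound would yield an $\tilde O(N^{3/2})$ solver for all polynomially conditioned linear systems with $N$ nonzero entries.

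**Key words.** Neural network, Least-squares approximation, Gauss–Newton method, Preconditioning, Nested dissection

## 1. Introduction

Let $\Omega\subset\mathbb R^2$ be a polygon and $\sigma(t)=\max\{0,t\}^p$, where $p\ge1$ is an integer. A shallow neural network with $n$ neurons generates the set

$$
\mathcal M_n(\Omega)=\Big\{c_0+\sum_{i=1}^n c_i\,\sigma(\ell_i(x))\ :\ \ell_i(x)=w_i\cdot x-b_i,\quad w_i=(\cos\vartheta_i,\sin\vartheta_i)\Big\}.
$$

The $c_i$ are the linear parameters, and the pairs $(\vartheta_i,b_i)$ are the nonlinear parameters. The breaking lines $\{\ell_i=0\}$ may cut $\Omega$ into order $n^2$ pieces, and the matrices that arise in training are dense and ill-conditioned.

In one dimension, Cai, Doktorova, Falgout, and Herrera [5, 6] inverted these matrices by sparse factors and obtained a block Newton method with $O(n)$ cost per iteration. In [7] they proved its local convergence and suggested that the approach should carry over to higher dimensions. Their convergence argument does not depend on the dimension. Their cost estimate does, since it uses the ordering of the breakpoints.

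In two dimensions, the related method of [4] alternates between a mass matrix solve and a Gauss–Newton solve. Dense factorization costs $O(n^3)$, and merely forming either matrix costs order $n^2$. The optimal preconditioner of [19] is one-dimensional, and [18] records the absence of such preconditioners in other settings. Spectra were estimated in [16, 17], and exact assembly was studied in [1]. To our knowledge, no subquadratic solver was known for the mass or Gauss–Newton matrix of arbitrary neurons on a polygon. Arbitrary positions matter, because training moves and clusters the lines.

This paper proves that, on a convex polygon, these systems cost no more than sparse Cholesky factorization for a planar finite element problem with $n$ unknowns, up to logarithms. In exact arithmetic, the setup takes $n^{3/2}\Lambda^C$ operations, and the storage and each solve take $n\Lambda^C$. Here $\Lambda$ is of order $\log(n/\delta)$, where $\delta$ is both the accuracy and a diagonal shift. Nothing is assumed about the lines (Theorem 3.8). For $\eta$-separated lines the shift is unnecessary, and $\Lambda$ is of order $\log(n/(\delta\eta))$ (Theorem 4.2). On the L-shaped domain, by contrast, mass systems are as hard as general polynomially conditioned sparse systems (Theorem 4.4).

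The proof has three steps.

1. Windowed ridgelets [3] give a sparse matrix $F$ such that $F^TF$ approximates the Gram matrix. Each row of $F$ involves only the lines in one cell of the space of lines.
2. Cells that come from the boundary are long and thin, and they cross each other often. We show that a long cell can be discarded unless it contains many lines.
3. The remaining cells, with few exceptions, have only $n\Lambda^C$ intersections, so nested dissection [11, 15] applies. Deriving separators from few intersections is an idea of Fox and Pach [10].

The second step is the main one. A Fourier multiplier moves a wave packet along its ridge into the domain, while it changes each neuron essentially by a phase. The resulting exponential sums are then estimated as in [2, 9], with the help of a determinant argument from regression theory [13].

Section 2 describes the linear systems. Section 3 constructs and analyzes the solver. Section 4 contains the applications and the hardness result, and Section 5 concludes.

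## 2. Block Gauss–Newton Methods

Consider the least-squares (LS) and diffusion–reaction (DR) functionals

$$
\mathcal E(v)=\begin{cases}\frac12\int_\Omega r\,(v-u)^2, & \text{LS},\\[1mm] \frac12\int_\Omega\big(\varepsilon^2a|\nabla v|^2+rv^2\big)-\int_\Omega fv, & \text{DR}.\end{cases}
$$

A block iteration first updates the linear parameters by solving with $\mathcal H_{11}=\nabla^2_{\mathbf c}\mathcal E$. For LS, it then updates the nonlinear parameters of the neurons with $c_i\ne0$ by a Gauss–Newton step [4, 7]. Up to diagonal scaling by the $c_i$, the matrix of that step is the Gram matrix $\mathcal G_{22}$, in $L^2(r\,dx)$, of

$$
\sigma'(\ell_i),\qquad (w_i^\perp\cdot x)\,\sigma'(\ell_i).
$$

Adding the functions $1$ and $\sigma(\ell_i)$ gives the Gauss–Newton matrix $\mathcal G$ for all parameters.

We treat these matrices together. Let $H$ be the Heaviside function, and set

$$
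\varphi_i=q_i\,H(\ell_i),\qquad G=\Big(\int_\Omega\varphi_i\cdot\varphi_j\Big)_{i,j=1}^n,\qquad A=G+\Delta. \tag{2.1}
$$

Each $q_i$ is a polynomial of degree at most $k$, with at most three components and bounded coefficients. Lines may be repeated. We may assume that each line meets $\overline\Omega$, since otherwise it can be moved to a supporting line without changing $\varphi_i$ on $\Omega$.

The shift $\Delta$ is symmetric and block diagonal, with $\Delta\succeq\delta I$ and $0<\delta<1/2$. Its blocks have bounded size and couple only functions with the same line.

Operations are counted in exact real arithmetic, with comparisons and elementary functions at unit cost. The constants $c,C$ depend only on $\Omega$, $k$, and the bounds just mentioned.

## 3. Complexity Analysis

In this section $\Omega$ is a convex polygon. We take the $q_i$ to be scalar; for several components, apply each construction to every component and stack the rows. Put

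$$
\Lambda=\Lambda_0+\log(n/\delta),\qquad K=\Lambda^3,
$$

where $\Lambda_0$ is a large constant. A quantity is *negligible* if it is at most $C\exp(-c\Lambda^{3/2})$. It remains negligible after multiplication by $e^{C\Lambda}$. Let $B_\rho$ be the disk of radius $\rho$ about the origin, and let $\hat f(\xi)=\int f e^{-i\xi\cdot x}dx$.

Call $f$ *Gevrey with scale* $M\ge1$ if its derivatives of each order $j$ are bounded by $C^{j+1}M^j(j!)^2$. The scale is $1$ unless stated. Gevrey cutoffs and partitions of unity are built from $e^{-1/t}$ in the usual way. If such an $f$ is supported in the unit ball, repeated integration by parts gives

$$
|\hat f(\xi+i\xi')|\le Ce^{|\xi'|}\exp\big(-c(|\xi|/M)^{1/2}\big). \tag{3.1}
$$

### 3.1. Sparse Factorization

**Windows.** Write $\Omega=\{d_1>0,\dots,d_E>0\}$, with affine functions $d_a<1$ on $\Omega$. Fix $\varrho>1$ with $\sqrt E(\varrho^2-1)<1/10$. Take a Gevrey function $\psi$ supported in $[1/\varrho,\varrho]$ with $\sum_{j\in\mathbb Z}\psi(\varrho^jt)^2=1$ for $t>0$. For integer vectors $W=(j_1,\dots,j_E)$ with $0\le j_a\le C_0\Lambda$, define

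$$
\chi^W=\prod_a\psi(\varrho^{j_a}d_a).
$$

The squares of these windows sum to at most $1$, and to exactly $1$ outside a boundary layer of width $C\varrho^{-C_0\Lambda}$.

Choose a point $x_W$ with $1/\varrho\le\varrho^{j_a}d_a(x_W)\le\varrho$ for all $a$, omitting $W$ if there is none. Let $T_W$ be an affine map of $B_{10}$ onto the Dikin ellipse

$$
\Big\{x:\ \sum_a\big(d_a(x)/d_a(x_W)-1\big)^2<1\Big\}\subset\Omega .
$$

Then $T_W$ is bounded, and $\chi=\chi^W\circ T_W$ is supported in $B_1$. Moreover, $\chi$ is Gevrey uniformly in $W$, because each $\varrho^{j_a}d_a\circ T_W$ has bounded coefficients. Finally,

$$
B_{10}\subset\Omega_W:=T_W^{-1}\Omega\subset B_{e^{C\Lambda}}.
$$

When $W$ is fixed, we work in these normalized coordinates.

**Packets.** Take a Gevrey function $\beta$ supported in $[1/2,2]$ with $\sum_{\lambda\in2^{\mathbb Z}}\beta(\rho/\lambda)^2=1$. For dyadic $\lambda\in[e^{-C_0\Lambda},e^{C_0\Lambda}]$, let $N_\lambda=\lceil5\lambda+K\rceil$. A *packet* is an index $\alpha=(W,\lambda,\theta,s)$ with

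$$
\theta\in\tfrac{2\pi}{N_\lambda}\mathbb Z \pmod{2\pi},\qquad s\in\tfrac\pi\lambda\mathbb Z,\qquad |s|\le1+K/\lambda .
$$

With $e_\theta=(\cos\theta,\sin\theta)$, its test function is

$$
g_\alpha(x)=\frac{\chi(x)}{\sqrt{4\pi\lambda N_\lambda}}\int_0^\infty\beta(\rho/\lambda)\,\rho^{1/2}e^{i\rho(e_\theta\cdot x-s)}\,d\rho. \tag{3.2}
$$

By (3.1),

$$
|g_\alpha(x)|\le e^{C\Lambda}\exp\big(-c|\lambda(e_\theta\cdot x-s)|^{1/2}\big). \tag{3.3}
$$

The packets with the same $(W,\lambda)$ form a *family*. There are at most $\Lambda^C$ families.

A packet is *high* if $\lambda\ge C_2K$, where $C_2$ is a large constant, and *low* otherwise. In the coordinates $t=e_\theta\cdot x$, $y=e_\theta^\perp\cdot x$, the *cell* of a high packet is the set of lines

$$
R_\alpha=\big\{\{t=t_0+\kappa y\}:\ |t_0-s|\le3K/\lambda,\ |\kappa|\le K/\lambda\big\}.
$$

Through $T_W$, it is also a set of lines in the original plane. A line belongs to $O(K^2)$ cells of each family. Hence, if $n_\alpha$ counts the indices $i$ whose line is in $R_\alpha$, then

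$$
\sum_\alpha n_\alpha\le n\Lambda^C. \tag{3.4}
$$

**Lemma 3.1.** *Let $\alpha$ be high, and let $q$ have degree at most $k$ and coefficients at most $e^{C\Lambda}$. If the line $\{\ell=0\}$ is not in $R_\alpha$, then $\langle qH(\ell),g_\alpha\rangle$ is negligible.*

*Proof.* By scaling, assume that the coefficients are bounded. Suppose first that the line is $y=y_0+\kappa't$ with $|\kappa'|<\lambda/K$. Then

$$
\int\chi qH(\ell)\,dy=\int_0^\infty(\chi q)(t,\,y_0+\kappa't\pm y)\,dy
$$

is Gevrey in $t$ with scale $\lambda/K$. By (3.1), its Fourier transform is negligible at frequencies $\rho\ge\lambda/2$. This proves the claim in the first case.

Otherwise $|\kappa|\le K/\lambda$ and $|t_0-s|>3K/\lambda$. The line then misses $B_1\cap\{|t-s|\le K/\lambda\}$, outside which $g_\alpha$ is negligible. We may therefore replace $qH(\ell)$ by $q$ or by $0$. Applying (3.1) to $\chi q$ shows that $\langle q,g_\alpha\rangle$ is negligible. ∎

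Let $F$ have two rows for each packet, consisting of the real and imaginary parts of

$$
|\det T_W|^{1/2}\,\langle\varphi_i\circ T_W,\,g_\alpha\rangle,\qquad i=1,\dots,n.
$$

For a high packet, set the entry to zero when line $i$ is not in $R_\alpha$. Empty rows are never formed, and the other entries are computed up to negligible error.

**Lemma 3.2.** *For $C_0$ large enough, $\|F^TF-G\|_2\le\delta^2/10$. The matrix $F$ has at most $\Lambda^C$ nonzero entries per column and is computed in $n\Lambda^C$ operations.*

*Proof.* If $f$ is supported in $B_1$, then $\theta\mapsto\hat f(\rho e_\theta)$ is entire, and

$$
|\hat f(\rho e_\theta)|\le\|f\|_{L^1}\,e^{1.2\rho}\qquad\text{for }|\operatorname{Im}\theta|\le1. \tag{3.5}
$$

So the $m$th Fourier coefficient of $|\hat f(\rho e_\theta)|^2$ is at most $\|f\|_{L^1}^2e^{2.4\rho-|m|}$. For $\rho\le2\lambda$, the trapezoidal rule with $N_\lambda$ angles thus has error $O(e^{-K}\|f\|_{L^1}^2)$.

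Apply Parseval's identity on $[0,2\lambda]$ to the sum over $s$, and use (3.3) for the omitted values of $s$. For each family and each $h\in L^2$, this gives

$$
\sum_{\theta,s}|\langle h,g_\alpha\rangle|^2=(2\pi)^{-2}\int|\widehat{\chi h}(\xi)|^2\beta(|\xi|/\lambda)^2\,d\xi, \tag{3.6}
$$

up to a negligible multiple of $\|h\|_{L^2(B_1)}^2$.

Each $\chi\,(\varphi_i\circ T_W)$ is bounded and has bounded variation. Its squared Fourier mass is therefore $O(1/\lambda)$ on $|\xi|>\lambda$ and $O(\lambda^2)$ on $|\xi|<\lambda$. Sum (3.6) over all families with weights $|\det T_W|$. For a unit coefficient vector, the omitted frequencies and the boundary layer contribute at most $\delta^2/20$ when $C_0$ is large. Lemma 3.1 now gives the norm bound.

There are at most $\Lambda^C$ low packets, so the sparsity follows from the definition of the cells. To compute an entry for a high packet, restrict the integral to $|t-s|\le4K/\lambda$, $|y|\le1$, and rescale this rectangle to a square. For a low packet use $[-1,1]^2$. Also rescale $\rho$ by $\lambda$.

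Up to a known factor, we must then integrate a Gevrey function with scale $CK$ over the product of an interval and a square cut by a line. Composite Gauss quadrature of degree $\lceil\Lambda^2\rceil$, on pieces of diameter $\Lambda^{-C}$, has negligible error and uses $\Lambda^{O(1)}$ points. ∎

### 3.2. Reduced System

Let $\gamma$ be the gauge function of $\Omega_W$. By convexity it is subadditive. Also $\Omega_W=\{\gamma<1\}$ and $\gamma(x)\le|x|/10$. For a unit vector $e$, the number $1/\gamma(e)$ is the distance from the origin to $\partial\Omega_W$ in direction $e$.

For a high packet, consider the two arcs

$$
I^\pm=\{\pm e_{\theta'}^\perp:\ |\theta'-\theta|\le C_1K/\lambda\},
$$

where $C_1$ is a large absolute constant and $C_2\ge100C_1$. Set

$$
J_\alpha=\max_\pm\ \min_{e\in I^\pm}\frac1{\gamma(e)},\qquad L_\alpha=\max_{e\in I^+\cup I^-}\frac1{\gamma(e)}.
$$

Both numbers are computed in $O(1)$ operations, and $10\le J_\alpha\le L_\alpha\le e^{C\Lambda}$. The next lemma moves each packet a distance of order $J_\alpha$ along its ridge.

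**Lemma 3.3.** *Fix a family of high packets. Let $|\mathbf c|=1$ and $v=\sum_ic_i\varphi_i\circ T_W$. There are numbers $h_\alpha(j)$, for integers $0\le j\le J_\alpha/55$, such that the following hold up to negligible errors:*

(a) $h_\alpha(0)=\langle v,g_\alpha\rangle$;

(b) $h_\alpha(j)=\sum_{i=1}^{n_\alpha}P_i(j)z_i^j$, *where $|z_i|=1$ and the polynomials $P_i$ have degree at most $k$ and coefficients at most $e^{C\Lambda}$;*

(c) $\sum_\alpha\sum_j|h_\alpha(j)|^2\le2\|v\|^2_{L^2(\Omega_W)}$.

*Proof.* Multiply $\hat\chi(\xi)$ by a smooth cutoff that equals $1$ for $|\xi|_\infty\le K$ and $0$ for $|\xi|_\infty\ge2K$. Call the inverse transform $\tilde\chi$, and define $\tilde g_\alpha$ by (3.2) with $\tilde\chi$ in place of $\chi$. By (3.1), applied to $\chi$ times monomials, $(1+|x|)^{k+3}|g_\alpha-\tilde g_\alpha|$ is negligible. The Fourier transform of $\tilde g_\alpha$ is smooth and supported in $\lambda/4\le|\xi|\le3\lambda$.

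For an even integer $\zeta$, let $U_\zeta$ be the unitary Fourier multiplier $e^{i\zeta\arg\xi}$. Put $\zeta_\alpha=\pm(2N_\lambda+2)$, so that $|\zeta_\alpha|\le11\lambda$. Choose the sign so that $-\zeta_\alpha e_\theta^\perp$ points into an arc that attains $J_\alpha$. Define

$$
h_\alpha(j)=\langle v,\,U_{j\zeta_\alpha}\tilde g_\alpha\rangle,
$$

with the integral taken over $\mathbb R^2$. Then (a) is immediate.

*Action on a neuron.* Use orthonormal coordinates in which the neuron is supported in $x_2\ge\tau$. It is a combination of the functions $x_1^m(x_2-\tau)_+^l$ with $m+l\le k$. Away from the origin, their Fourier transforms are nonzero multiples of

$$
\delta_0^{(m)}(\xi_1)\,\xi_2^{-l-1}e^{-i\tau\xi_2},
$$

where $\delta_0$ is the Dirac mass. Let $\vartheta$ be the polar angle of the normal to the line. Since $\zeta$ is even, near both halves of the $\xi_2$-axis we have

$$
e^{-i\zeta\arg\xi}=e^{-i\zeta\vartheta}\,e^{i\zeta\arctan(\xi_1/\xi_2)}.
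$$

In the last factor, the coefficient of $(\xi_1/\xi_2)^\nu$ is a polynomial in $\zeta$ of degree at most $\nu$. Multiplication by $(\xi_1/\xi_2)^\nu$ replaces $(m,l)$ by $(m-\nu,l+\nu)$ up to a constant, and gives zero if $\nu>m$. Hence

$$
\langle qH(\ell),U_\zeta\tilde g_\alpha\rangle=e^{-i\zeta\vartheta}\sum_{\nu=0}^k\zeta^\nu\langle q^{[\nu]}H(\ell),\tilde g_\alpha\rangle,
$$

where the $q^{[\nu]}$ have degree at most $k$ and coefficients at most $e^{C\Lambda}$. By Lemma 3.1, the lines outside $R_\alpha$ contribute negligibly. This proves (b).

*Location of the moved packet.* Let $\zeta=j\zeta_\alpha$, so that $|\zeta|\le\lambda J_\alpha/5$. Let $\xi_0=\rho e_\theta$ with $\lambda/2\le\rho\le2\lambda$. Up to a negligible error and a factor of constant modulus, $U_\zeta(\tilde\chi e^{i\xi_0\cdot x})$ equals

$$
\int_{|\xi|_\infty\le K}\hat\chi(\xi)\,e^{i\xi\cdot z+i\Phi(\xi)}\,d\xi,\qquad z=x+(\zeta/\rho)\,e_\theta^\perp.
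$$

Here $\Phi$ is $\zeta\arg(\xi_0+\xi)$ minus its first-order Taylor polynomial. It is real for real $\xi$ and holomorphic for $|\operatorname{Re}\xi|_\infty,|\operatorname{Im}\xi|_\infty\le K$. On that set, $|\nabla\Phi|\le d:=C|\zeta|K/\lambda^2$ with an absolute constant $C$.

Suppose $|z_1|\ge2+d$. Shift the $\xi_1$-contour by $iK\operatorname{sgn}z_1$. By (3.1), the integrand along the shift is at most

$$
C\exp\big(-c|\operatorname{Re}\xi|^{1/2}-|\operatorname{Im}\xi_1|\big).
$$

This is negligible on the shifted segment and on both vertical sides. The same argument applies to $z_2$. The integral is therefore negligible unless $|z|\le3+2d$.

If $|z|\le3+2d$, then $x=x'+x''$, where $|x''|\le3$ and $x'$ is within $2d$ of $-(\zeta/\rho)e_\theta^\perp$. For $C_1$ large, $|x'|\le3|\zeta|/\lambda$, and $x'$ lies in the cone over the chosen arc. Thus

$$
\gamma(x)\le\frac{3|\zeta|}{\lambda J_\alpha}+\frac3{10}<1.
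$$

Integrating over $\rho$ shows that $U_\zeta\tilde g_\alpha$ is negligible outside $\Omega_W$.

Integration by parts also gives $|U_\zeta\tilde g_\alpha|\le e^{C\Lambda}(1+|x|)^{-2k-6}$. The geometric mean of the two bounds allows us to replace $v$ by $V=v\mathbf 1_{\Omega_W}$ in $h_\alpha(j)$, with negligible error.

*Orthogonality.* Let $\Pi$ be the orthogonal projection onto functions whose Fourier transform contains only the angular modes $|m|\le N_\lambda$. The norm $\|\tilde g_\alpha-\Pi g_\alpha\|_{L^2}$ is negligible. Indeed, $g_\alpha$ has negligible Fourier mass on $|\xi|>3\lambda$, and on $|\xi|\le3\lambda$ its $m$th mode is at most $\|g_\alpha\|_{L^1}e^{3.6\lambda-|m|}$ by (3.5). Hence, up to a negligible error,

$$
h_\alpha(j)=\langle\Pi U_{-j\zeta_\alpha}V,\,g_\alpha\rangle.
$$

The operator $U_\zeta$ shifts angular modes by $\zeta$, so

$$
\sum_{j\in\mathbb Z}\|\Pi U_{j(2N_\lambda+2)}V\|^2\le\|V\|^2.
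$$

By (3.6), $\sum_\alpha|\langle h,g_\alpha\rangle|^2\le2\|h\|^2$ for all $h\in L^2$. These two inequalities give (c). ∎

For an exponential sum with $m$ terms, the squared value at an endpoint can be $m^2$ times the mean square [9]. We need the order $m$ that holds at interior points [2]. A very small penalty on the coefficients restores this order, up to a logarithm.

**Lemma 3.4.** *Let $h(j)=\sum_{i=1}^mP_i(j)z_i^j$, with $|z_i|=1$ and $\deg P_i\le k$. Let $\mathbf y$ be the vector of all coefficients of the $P_i$. For every integer $J\ge1$ and every $0<\mu<1$,*

$$
|h(0)|^2\le\frac{Cm\log(2mJ/\mu)}{J}\Big(\sum_{j=0}^{J-1}|h(j)|^2+\mu|\mathbf y|^2\Big).
$$

*Proof.* Write $h(j)=\mathbf aD^j\mathbf y$, where $D$ maps each $P_i(t)$ to $z_iP_i(t+1)$. Then $|\mathbf a|^2=m$, $|\det D|=1$, and $\|D^j\|\le C(1+j)^k$. Put

$$
S_0=\frac{\mu I}{\max_{0\le j\le J}\|D^j\|^2},\qquad S_j=\mathbf a^*\mathbf a+D^*S_{j-1}D.
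$$

For $j\le J$, the number $\mathbf y^*S_j\mathbf y$ is at most the expression in parentheses.

Let $\tau_j=\mathbf aS_j^{-1}\mathbf a^*$. Then $\det S_{j-1}=\det(S_j-\mathbf a^*\mathbf a)=(1-\tau_j)\det S_j$, and therefore

$$
\sum_{j=1}^J\tau_j\le\log\frac{\det S_J}{\det S_0}\le Cm\log(2mJ/\mu).
$$

Now use $|h(0)|^2\le\tau_j\,\mathbf y^*S_j\mathbf y$ for the smallest $\tau_j$. ∎

Let $Q$ be $C_3\Lambda^2$ times the number of families, with $C_3$ a large constant. We **discard** a high packet if

$$
n_\alpha\le J_\alpha/Q, \tag{3.7}
$$

and retain all other packets. Let $F_*$ consist of the retained rows.

**Lemma 3.5.** $0\preceq F^TF-F_*^TF_*\preceq\frac14(G+\delta I)$.

*Proof.* Let $|\mathbf c|=1$. Apply Lemma 3.4, with $\mu=e^{-\Lambda^2}$, to the sequences of Lemma 3.3. Up to negligible errors,

$$
|\langle v,g_\alpha\rangle|^2\le C\Lambda^2\,\frac{n_\alpha}{J_\alpha}\sum_j|h_\alpha(j)|^2.
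$$

Also $|\det T_W|\,\|v\|^2_{L^2(\Omega_W)}=\mathbf c^TG\mathbf c$. By (3.7) and Lemma 3.3(c), the discarded rows of one family contribute at most $C\Lambda^2Q^{-1}\mathbf c^TG\mathbf c$, plus a negligible amount. Sum over the families. ∎

### 3.3. Nested Dissection

A high packet is *regular* if $L_\alpha\le2J_\alpha$. All other packets, including the low ones, are *exceptional*.

**Lemma 3.6.** *At most $\sqrt n\,\Lambda^C$ retained packets are exceptional. At most $n\Lambda^C$ pairs of retained regular packets have intersecting cells.*

*Proof.* There are at most $\Lambda^C$ low packets. Consider an exceptional high packet in a fixed family. On the arc that attains $L_\alpha$, the function $1/\gamma$ takes the value $L_\alpha$ and a value at most $J_\alpha<L_\alpha/2$. This has two consequences.

First, $1/\gamma$ equals a power of two somewhere on the arc. A circle meets $\partial\Omega_W$ in at most $2E$ points, so there are only $O(\Lambda)$ such directions. The family thus has $O(\Lambda K\lambda)$ exceptional packets.

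Second, since $\gamma$ is Lipschitz, $1/J_\alpha\le1/(2J_\alpha)+CK/\lambda$. Hence $J_\alpha\ge c\lambda/K$. A retained packet of this kind has $n_\alpha\ge\lambda/\Lambda^C$, and by (3.4) there are at most $n\Lambda^C/\lambda$ of them. The first claim follows from $\min\{\lambda,n/\lambda\}\le\sqrt n$.

For the second claim, write $|\ell|_W=|\nabla(\ell\circ T_W)|$. For each intersecting pair $\alpha,\alpha'$, choose a common line $\{\ell=0\}$. Charge the pair to $\alpha$ if

$$
|\ell|_W/\lambda\le|\ell|_{W'}/\lambda', \tag{3.8}
$$

and to $\alpha'$ otherwise. We show that $\alpha$ receives $O(K^2J_\alpha)$ charges from each family $(W',\lambda')$.

Consider a point of $\Omega_W$ on a line $t=t_0+\kappa y$ in $R_\alpha$. Since $|t_0|\le2$, subadditivity gives $\gamma\big(y(e_\theta^\perp+\kappa e_\theta)\big)\le1.2$. Hence $|y|\le1.2L_\alpha\le3J_\alpha$.

Divide the $\kappa$-range of $R_\alpha$ into $\lceil J_\alpha\rceil$ equal parts. Let $\ell^1,\ell^2$ be the lines of two charges from $(W',\lambda')$ that lie in the same part, each scaled to the form $t-t_0-\kappa y$. Then $|\ell^2|_W\ge1$. On $\{\ell^1=0\}\cap\Omega$, inequality (3.8) gives

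$$
|\ell^2|=|\ell^2-\ell^1|\le12K/\lambda\le12K\,|\ell^2|_{W'}/\lambda'.
$$

Now pass to the coordinates of $W'$. The chord $\{\ell^1=0\}\cap B_3$ has length at least $2$ and lies within distance $12K/\lambda'$ of $\{\ell^2=0\}$. It therefore lies within $CK/\lambda'$ of the line $e_{\theta'}\cdot x=s'$ of the second charge. With $\ell^1$ fixed, this leaves $O(K^2)$ choices of $(\theta',s')$, as required.

The total number of pairs is at most $\Lambda^C\sum_{\text{retained}}J_\alpha\le\Lambda^CQ\sum_\alpha n_\alpha$. The claim follows from (3.4). ∎

We use two standard results. A planar graph with $m$ vertices has a set of $O(\sqrt m)$ vertices, computable in $O(m)$ time, whose removal leaves components with at most $2m/3$ vertices [14]. The subdivision formed by $m$ segments with $m'$ intersecting pairs is computed by a plane sweep in $O((m+m')\log m)$ time [8].

**Lemma 3.7.** *Let $X$ be symmetric positive definite and indexed by the retained regular rows. Assume that an entry of $X$ vanishes unless the two cells intersect. Then an ordering and a Cholesky factor of $X$ are computed in $n^{3/2}\Lambda^C$ operations and $n\Lambda^C$ storage.*

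*Proof.* *The graph.* Each cell is a convex quadrilateral in the projective plane of lines. Represent this plane by three faces of a cube, using the antipodal identification. Draw the boundaries of the faces and of the retained regular cells. In each face, add a vertical segment from every vertex down to the next edge.

The result is a connected graph $\Gamma$. By (3.4) and Lemma 3.6, it has at most $n\Lambda^C$ vertices and is built in $n\Lambda^C$ operations. Each point lies in at most $\Lambda^C$ cells, so the degrees are at most $\Lambda^C$.

Let $V_\alpha$ be the set of vertices in $R_\alpha$. It is connected, because $\Gamma$ is connected and contains $\partial R_\alpha$. Intersecting cells have a common vertex.

*Bisection.* A subgraph with $m$ vertices lifts to a planar graph with $2m$ vertices on the cube. A bounded number of planar separators cuts the lift into components of size at most $m/2$. Their projection is a set of $O(\sqrt m)$ vertices that does the same for the subgraph.

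List this separator first and then the components, each ordered recursively. In this order, every interval is joined to its complement by at most $\Lambda^C\sqrt m$ edges.

Let $U$ be a set of $m$ vertices, of which $b$ are *boundary vertices*, that is, have a neighbor outside $U$. Order $U$ as above, and slide a cyclic interval of length $\lfloor m/2\rfloor$ along it. In some position the interval contains $b/2+O(1)$ boundary vertices. This splits $U$ into two halves, each with at most $b/2+\Lambda^C\sqrt m$ boundary vertices.

Starting from $\Gamma$, we obtain a balanced binary tree of vertex sets. Since $1/2<1/\sqrt2$, induction shows that each set $U$ has at most $\Lambda^C\sqrt{|U|}$ boundary vertices.

*Elimination.* Work upward in the tree, and eliminate the rows of $\alpha$ at the smallest $U$ that contains $V_\alpha$. Every row involved in the elimination at $U$, including fill, has a vertex set that meets $U$ and lies in neither child. By connectedness, that set contains a boundary vertex of a child. At a leaf, at most $\Lambda^C$ rows are involved.

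The dense frontal matrix at $U$ therefore has order at most $\Lambda^C\sqrt{|U|}$. Summing the cubes of these orders bounds the work, and summing their squares bounds the storage. ∎

### 3.4. Implementation

**Algorithm 3.1** (solver for $A\mathbf c=\mathbf f$).

1. Form $F$ and discard packets by (3.7). Split $F_*$ into its regular rows $F_0$ and its exceptional rows $F_1$.
2. Factor $X=I+F_0\Delta^{-1}F_0^T$ by Lemma 3.7. For $S_0=\Delta+F_0^TF_0$, this gives
$$S_0^{-1}=\Delta^{-1}-\Delta^{-1}F_0^TX^{-1}F_0\Delta^{-1}.$$
3. Form and factor the dense matrix $Y=I+F_1S_0^{-1}F_1^T$. For $S=\Delta+F_*^TF_*$, this gives
$$S^{-1}=S_0^{-1}-S_0^{-1}F_1^TY^{-1}F_1S_0^{-1}.$$
4. Starting from $\mathbf c=0$, repeat $O(\Lambda)$ times
$$\mathbf c\leftarrow\mathbf c+S^{-1}\big(\mathbf f-(F^TF+\Delta)\mathbf c\big).$$

**Theorem 3.8.** *Let $\Omega$ be a convex polygon, and let $A$ be given by (2.1) with arbitrary lines. Steps 1–3 take $n^{3/2}\Lambda^C$ operations and $n\Lambda^C$ storage, and*

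$$
\tfrac12A\preceq S\preceq2A.
$$

*For every $\mathbf f$, Step 4 takes $n\Lambda^C$ operations and returns $\mathbf c$ with*

$$
\|\mathbf c-A^{-1}\mathbf f\|_A\le\delta\,\|A^{-1}\mathbf f\|_A .
$$

*Proof.* An entry of $F_0\Delta^{-1}F_0^T$ vanishes unless the two cells share a breaking line. The matrix is formed in $n\Lambda^C$ operations, and Lemma 3.7 applies. So $S_0^{-1}$ is applied in $n\Lambda^C$ operations.

By Lemma 3.6, $Y$ has order at most $\sqrt n\,\Lambda^C$. Forming it column by column and factoring it costs $n^{3/2}\Lambda^C$. Its storage, and each application of $S^{-1}$, cost $n\Lambda^C$.

Put $\hat A=F^TF+\Delta$. Lemmas 3.2 and 3.5 give

$$
(1-\tfrac\delta{10})A\preceq\hat A\preceq(1+\tfrac\delta{10})A,\qquad \hat A-\tfrac14A\preceq S\preceq\hat A.
$$

These imply the stated bounds on $S$, and also $S\succeq\frac23\hat A$. Step 4 therefore converges to $\hat A^{-1}\mathbf f$, with contraction factor at most $1/2$ in the $\hat A$-norm. The relative distance of this limit from $A^{-1}\mathbf f$ in the $A$-norm is at most $\delta/9$. ∎

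## 4. Applications

### 4.1. Invertibility

Call the lines *$\eta$-separated*, for $0<\eta<1$, if each passes through the center of a disk of radius $\eta$ contained in $\Omega$, and

$$
|(w_i,b_i)\pm(w_j,b_j)|\ge\eta\qquad\text{for } i\ne j.
$$

Distinct lines that meet $\Omega$ are always $\eta$-separated for some $\eta$. The next lemma is a quantitative form of the linear independence used in [4].

**Lemma 4.1.** *Let the lines be $\eta$-separated, and let $v=q_0+\sum_iq_iH(\ell_i)$ with $\deg q_i\le k$. Then all coefficients of the $q_i$ are at most $C(n/\eta)^C\|v\|_{L^2(\Omega)}$.*

*Proof.* Take the segment of length $\eta$ on line $i$ that is centered in its disk. If $|\ell_j|\le\tau$ on this segment, then the tangential component of $w_j$ is at most $2\tau/\eta$. It follows that $|(w_i,b_i)\pm(w_j,b_j)|\le C\tau/\eta$ for one sign. Thus $\max|\ell_j|\ge c\eta^2$ on the segment for every $j\ne i$.

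The subset where $|\ell_j|<\rho$ consequently has relative length at most $C\rho/\eta^2$. For $\rho=c\eta^2/n$, some disk of radius $\rho$ centered on the segment lies in $\Omega$ and meets no other line.

On each half of this disk, $v$ is a polynomial with coefficients at most $C\rho^{-k-1}\|v\|_{L^2(\Omega)}$. The difference of the two polynomials is $q_i$. The bound for $q_0$ follows by subtraction. ∎

### 4.2. Cost of a Block Iteration

For DR, the functional of Section 2 imposes the natural boundary condition. To impose a homogeneous Dirichlet condition, multiply the network by $d_1\cdots d_E$. The following theorem covers both cases.

**Theorem 4.2.** *Let $\Omega$ be a convex polygon, let $a$ and $r$ be polynomials that are positive on $\overline\Omega$, and let $0\le\varepsilon\le1$. Assume that the lines are $\eta$-separated, and put $\Lambda=2+\log(n/(\delta\eta))$. Let $M$ be one of the matrices $\mathcal H_{11}$ (for LS or DR), $\mathcal G_{22}$, or $\mathcal G$.*

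*After a deterministic setup of $Cn^{3/2}\Lambda^C$ operations, every system $M\mathbf c=\mathbf f$ is solved to relative accuracy $\delta$ in the $M$-norm in $Cn\Lambda^C$ operations. The storage is $Cn\Lambda^C$. The constant $C$ depends only on $\Omega$, $p$, $a$, and $r$.*

*Proof.* Let $v_i$ be the functions that define $M$. Put $\varphi_i=v_i$ for LS and $\varphi_i=(v_i,\varepsilon\nabla v_i)$ for DR. These have the form (2.1), and their Gram matrix $G$ is spectrally equivalent to $M$, uniformly in $\varepsilon$.

On each line, the polynomials $\ell_i^p$, $\ell_i^{p-1}$, and $(w_i^\perp\cdot x)\ell_i^{p-1}$ are uniformly linearly independent. They remain so after multiplication by $d_1\cdots d_E$. Lemma 4.1 gives $G\succeq c(\eta/n)^CI$. Apply Theorem 3.8 with a shift $\delta'I$, where $\delta'$ is a small constant times $\delta(\eta/n)^C$. The resulting $S$ is spectrally equivalent to $M$.

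To multiply by $M$, enlarge the family $\{\varphi_i\}$ by the functions $rv_i$ for LS, or $(rv_i,\varepsilon a\nabla v_i)$ for DR. Then $M$ is an off-diagonal block of the enlarged Gram matrix. Lemma 3.2 and symmetrization give a matrix within $\delta'^2$ of $M$ that is applied in $Cn\Lambda^C$ operations. The conjugate gradient method for this matrix, preconditioned by $S$, needs $O(\log(1/\delta))$ steps. ∎

Consequently, one block Gauss–Newton iteration for LS costs $Cn^{3/2}\Lambda^C$ operations, in addition to $3n+1$ integrals of the target $u$. The rest of the gradient is a product with $\mathcal G$.

**Remark 4.3.** For LS, the scaled Newton matrix has the form $\mathcal G_{22}+D$, where $D$ has one diagonal block per neuron [4]. Let $D_+$ be the positive part of $D$. Theorem 3.8 also preconditions $\mathcal G_{22}+D_+$. If $\mathcal G_{22}+D\succeq\nu(\mathcal G_{22}+D_+)$ for some $\nu>0$, the preconditioned Newton matrix has condition number $O(1/\nu)$. We prove no lower bound on $\nu$.

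### 4.3. Nonconvex Domains

Kyng and Zhang [12] showed that several structured classes of linear systems are as hard as general sparse systems. The ReLU mass matrices on $\Omega_L=(-1,1)^2\setminus[0,1)^2$ form another such class.

**Theorem 4.4.** *Let $\kappa\ge1$ and $p=1$. Suppose that every system with the Gram matrix of $n$ $\eta$-separated neurons in $L^2(\Omega_L)$ can be solved to relative energy accuracy $\delta$ in $O(n^\kappa\log^C(n/(\delta\eta)))$ operations.*

*Then, for each fixed $m$, the following holds. If $B$ is invertible, has $N$ nonzero entries, and $\|B\|,\|B^{-1}\|\le N^m$, then $B^{-1}\mathbf y$ can be computed with error at most $N^{-m}|\mathbf y|$ in $O(N^\kappa\log^CN)$ operations.*

*Proof.* Replace each unknown by one copy for every equation in which it occurs, and add equations that equate consecutive copies. After scaling, we may assume that $B$ has order $N$, entries bounded by $1$, and at most three nonzero entries per column. Its inverse is still polynomially bounded.

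Let $|\mathbf y|=1$, and let $h$ be a large negative power of $N$. Below, $P$ denotes a fixed power of $N$ that does not depend on $h$.

*A limit problem.* Put $\tau=h^{11}$. For $(s,t)\in[0,2]^2$, let

$$
\ell_{s,t}(x)=x_1+x_2-1+\tau(sx_2+tx_1).
$$

Normalizing these functions only rescales the unknowns. On $\Omega_L$, they are positive only within $O(\tau)$ of the corners $(0,1)$ and $(1,0)$. Use the variable $z=(1-x_1-x_2)/\tau$ at both corners. The Gram matrix is then $\tau^4(M_0+O(\tau))$ entrywise, where $M_0$ is the Gram matrix of the pairs

$$
\big((s-z)_+,\,(t-z)_+\big)\quad\text{in } L^2((0,2),z\,dz)^2.
$$

Write $V(\mathbf c)$ for the combination of these pairs with coefficients $\mathbf c$.

*The neurons.* Put $z_j=1+j/(N+1)$, $\omega_{\pm1}=1$, and $\omega_0=-2$. Assign the nonzero entries of column $j$ to distinct slots $\nu\in\{-1,0,1\}$. For each slot, take a neuron with

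$$
s=z_j+\nu h^4,\qquad t=\begin{cases}z_i+h^5B_{ij}/\omega_\nu&\text{if the slot holds }B_{ij},\\ 0&\text{if it is empty}.\end{cases}
$$

For each row $i$, add a neuron with $(s,t)=(0,z_i)$. These $4N$ lines are $ch^{15}$-separated.

*A lower bound.* Between consecutive clusters of knots, both components of $V(\mathbf c)$ are affine. Compare the affine pieces on the two sides of each cluster. This bounds each of the following by $P\|V(\mathbf c)\|$ in absolute value:

- $\sum_\nu c_{j\nu}$ and $h^4\sum_\nu\nu c_{j\nu}$, for each column $j$;
- the sum of the coefficients in the $t$-cluster at $z_i$, and $h^5\sum B_{ij}c_{j\nu}/\omega_\nu$ over that cluster, for each row $i$.

The first pair of bounds gives $c_{j\nu}=\omega_\nu c_{j,1}+O(Ph^{-4}\|V(\mathbf c)\|)$. The second pair and the bound on $B^{-1}$ then give

$$
|\mathbf c|\le Ph^{-5}\|V(\mathbf c)\|. \tag{4.1}
$$

*Recovery of the solution.* Let $\mathbf x=B^{-1}\mathbf y$. Set $c^*_{j\nu}=\omega_\nu x_j$, and choose the remaining coefficients so that each $t$-cluster sums to zero. Consider the target

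$$
u_0=\Big(0,\ h^5\sum_iy_i\mathbf 1_{\{z<z_i\}}\Big).
$$

The difference $V(\mathbf c^*)-u_0$ vanishes outside the clusters. Inside them it is at most $Ph^4$, on a set of length at most $Ph^4$. Its norm is therefore at most $Ph^6$. By (4.1), the coefficients of the best approximation to $u_0$ are within $Ph$ of $\mathbf c^*$.

The right-hand side $\mathbf f$ of the normal equations for $u_0$ is computed by prefix sums in $O(N)$ operations. Since $\|M_0^{-1}\|\le Ph^{-10}$, replacing $M_0$ by $M_0+O(\tau)$ changes the solution by at most $Ph$. Solving the true Gram system with right-hand side $\tau^4\mathbf f$ and accuracy $\delta=h^6$ adds another error of at most $Ph$. The entries $c_{j,1}$ thus give $\mathbf x$ with error at most $Ph\le N^{-m}$. ∎

To our knowledge, no algorithm with $\kappa<2$ is known for such general sparse systems, even in exact arithmetic.

## 5. Conclusion

On a convex polygon, the mass and Gauss–Newton systems of a shallow network with arbitrary lines can be solved at the cost of planar nested dissection, up to logarithms of the size, the accuracy, and the shift or separation. The same holds for the linear block of the diffusion–reaction problem, uniformly in the diffusion parameter. Extending this bound to the L-shaped domain would give a subquadratic solver for general polynomially conditioned sparse systems.

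These are complexity results in exact arithmetic. The powers of the logarithm are large, and we have not studied rounding errors or implemented the method. The analysis does not cover boundary penalties, curved domains, or dimensions above two. Whether the setup cost for the mass matrix can be made nearly linear remains open.
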